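\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\power}{Power}

\title{Powerlessness of SDP Knockoffs via Relaxed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs control the false discovery rate by comparing each feature with a synthetic copy. For Gaussian features, the copies are commonly chosen by a semidefinite program (SDP). \citet{sj2022} proved that this choice can fail completely: if the features are equicorrelated with correlation at least $1/2$ and the response follows a noisy single-index model with uniform random coefficients, then every permutation invariant feature statistic has vanishing power. Their proof analyzes the joint law of the signs of the sorted statistics. We give a short proof that replaces this analysis with a linear recursion for the expected number of discoveries at a sequence of relaxed thresholds. The proof also gives more. With $n$ observations and $p$ features, it allows every level $q<1$ in place of $q\le 0.1$, and $n=o(p^2)$ in place of $n=o(p^{2-\epsilon})$. We show that the exponent $2$ is sharp, and we confirm, except at its boundary, a conjecture of Spector and Janson about coefficients with unbalanced signs.
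\end{abstract}

\section{Introduction}

The knockoff filter \citep{bc2015,cfjl2018} selects, among features $X_1,\dots,X_p$, those that influence a response $Y$. It adds a synthetic control $\tilde X_j$ for each feature and reports the features that appear much more important than their controls. The false discovery rate (FDR) is controlled for any valid choice of controls, so the choice matters only for power.

A natural choice makes each $\tilde X_j$ as weakly correlated with $X_j$ as possible, which leads to SDP knockoffs. The main theorem of \citet[Theorem 2.4]{sj2022} shows that for equicorrelated Gaussian features these knockoffs can be asymptotically powerless, even when $n$ is much larger than $p$ and the feature statistic is designed by someone who knows the model. The reason is easy to describe. Two features with opposite coefficients can be imitated by their two knockoffs. Most of the original proof is spent passing from this fact about one pair to a statement about the filter, whose threshold depends on all $p$ statistics. This paper shows that the passage takes only a few lines.

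\subsection{Contribution}

\textbf{A short proof of the full theorem.} We prove the theorem of Spector and Janson from the definitions, with an explicit finite-sample bound (Theorem \ref{thm:main}). Appendix \ref{app:main} contains the whole proof.
\begin{itemize}
\item The new step is Lemma \ref{lem:recursion}. Let $a_r$ be the expected number of discoveries when the filter may ignore $4r$ negative statistics. Approximate symmetry of individual pairs gives $a_r\le q\,a_{r+1}+4(r+1)+o(p)$, and iterating gives $a_0=o(p)$.
\item Pairs are combined only through linearity of expectation. We never condition on the statistics or count sign patterns, and we need no exponential tail bounds. The only outside tools are Pinsker's inequality and elementary properties of relative entropy and total variation.
\end{itemize}

\noindent\textbf{Weaker assumptions.} The same proof covers all $q\in(0,1)$ and all $n=o(p^2)$. Two further results, which the main proof does not use, describe its range.
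\begin{itemize}
\item The recursion also handles block-equicorrelated designs, null features, and coefficients whose more likely sign has probability less than $1/(1+q)$ (Theorem \ref{thm:general}).
\item If $n/p^2\to\infty$, the conclusion fails in the Gaussian linear model (Proposition \ref{prop:sharp}).
\end{itemize}

\subsection{Notation}

We write $(X,\tilde X,Y)$ for one observation and $(\bX,\tilde\bX,\by)$ for $n$ independent observations stacked in rows. Let $[p]=\{1,\dots,p\}$, let $e_j$ be the $j$th basis vector, let $\mathbf 1$ be the vector of ones, and let $x_+=\max(x,0)$. The total variation distance is $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$, and $\KL(P\,\|\,Q)$ is the relative entropy. Applied to random vectors, both refer to their laws. Pinsker's inequality states that $\dtv(P,Q)\le\sqrt{\KL(P\,\|\,Q)/2}$ \citep[Lemma 2.5]{tsybakov2009}.

\subsection{Review of model-X knockoffs}

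Fix a target FDR level $q\in(0,1)$ and let $X\sim\cN(0,\Sigma)$, where $\Sigma$ has unit diagonal.

\textit{Step 1: SDP knockoffs.} Choose $S=\diag(s)$ to minimize $\sum_j|1-s_j|$ subject to $0\preccurlyeq S\preccurlyeq2\Sigma$. Without looking at $Y$, sample $\tilde X$ so that
\begin{equation}\label{eq:cov}
[X,\tilde X]\sim\cN\left(0,\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix}\right).
\end{equation}

\textit{Step 2: Feature statistics.} Compute $W=w([\bX,\tilde\bX],\by)\in\R^p$. The function $w$ must be \emph{antisymmetric}: swapping $\bX_j$ with $\tilde\bX_j$ negates $W_j$ and leaves the other coordinates alone. It is \emph{permutation invariant} if applying one permutation to the columns of both $\bX$ and $\tilde\bX$ applies that permutation to $W$. Let $\cW$ be the class of all $w$ with both properties. We allow $w$ to be randomized, in which case the properties need only hold in distribution given the data.

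\textit{Step 3: The threshold.} For $t>0$, put
\[
N^+(t)=\#\{j:W_j\ge t\},\qquad N^-(t)=\#\{j:W_j\le-t\}.
\]
Let $T$ be the least $t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}$ with $N^-(t)+1\le qN^+(t)$, or $T=\infty$ if there is none. The filter selects $\hat S=\{j:W_j\ge T\}$.

For a model with a fixed coefficient vector $\beta$, $\power(w,\beta)$ is the expected fraction of $\{j:\beta_j\ne0\}$ that lies in $\hat S$. If no coefficient is zero, it equals $\E|\hat S|/p$.

\subsection{Related literature}

Two lines of work bear on this paper. The first bounds power over a whole class of feature statistics. Besides \citet{sj2022}, it includes \citet{lf2021}, who find designs on which every fixed-X knockoff method fails. They use the conditional independence of the signs of fixed-X statistics, which is not available here. \citet{sf2022} construct asymptotically optimal statistics under a local dependence condition on the signs. We know of no proof of the theorem of Spector and Janson other than their own.

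The second line studies the filter when the null signs are not independent fair coins. \citet{bcs2020} bound the FDR by a leave-one-out argument, and \citet{zhang2026} shows that weaker symmetries, such as $W\stackrel d=-W$, do not give FDR control. Section \ref{subsec:lit} says what our proof takes from earlier work, once the lemmas have been stated.

\subsection{Outline}

Section \ref{sec:main} states three lemmas and the main theorem, and Section \ref{sec:ext} gives the extensions. Section \ref{sec:disc} lists open questions. The proofs are in Appendices \ref{app:main} and \ref{app:ext}.

\section{Reflection symmetry makes SDP knockoffs powerless}\label{sec:main}

Throughout this section, $p\ge2$, the covariance is $\Sigma=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^\top$ with $1/2\le\rho\le1$, and $\tilde X$ are SDP knockoffs. The response is
\begin{equation}\label{eq:model}
Y=f(X\beta+\zeta,U),\qquad \zeta\sim\cN(0,\sigma_0^2),\qquad U\sim\mathrm{Unif}(0,1),
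\end{equation}
where $f$ is any measurable function, $\sigma_0>0$, and $[X,\tilde X]$, $\zeta$, $U$ are independent.

\subsection{Nearly opposite coefficients give an approximate symmetry}

In this design, a feature and its knockoff are mirror images around a common factor.

\begin{lemma}\label{lem:sdp}
The SDP has the unique solution $S=2(1-\rho)I_p$. Consequently we may write
\[
X_j=V+D_j,\qquad \tilde X_j=V-D_j\qquad(j\in[p]),
\]
where $V\sim\cN(0,\rho)$ and $D_1,\dots,D_p\sim\cN(0,1-\rho)$ are independent.
\end{lemma}

For $j\ne k$, let $F_{jk}$ be the reflection of $\R^p$ that replaces $(x_j,x_k)$ by $(-x_k,-x_j)$ and fixes the other coordinates. Applying $F_{jk}$ to $D$ preserves the law of $D$, and it hardly changes $X\beta$ if $\beta_j\approx-\beta_k$. The statistics inherit this symmetry.

\begin{lemma}\label{lem:tv}
For every fixed $\beta$, every $w\in\cW$, and all $j\ne k$,
\[
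\dtv(W,F_{jk}W)\le\frac{\sqrt n\,|\beta_j+\beta_k|}{2\sigma_0}.
\]
\end{lemma}

\subsection{Symmetry and power}

The reflection $F_{jk}$ turns a large positive $W_j$ into a large negative $W_k$. If most indices can be paired in this way, we expect about as many statistics below $-T$ as above $T$. The filter, however, requires $N^-(T)\le qN^+(T)$. Since $q<1$, both counts should be small.

This reasoning has a gap: the reflection can move $T$, possibly to infinity. On the other hand, it changes $N^-(t)-qN^+(t)$ by at most $4$ at each fixed $t$. The old threshold therefore remains acceptable to a slightly more tolerant filter.

\begin{definition}[Relaxed thresholds]\label{def:relaxed}
For $r=0,1,2,\dots$, let $T_r=T_r(W)$ be the least $t\in\{|W_1|,\dots,|W_p|,\infty\}\setminus\{0\}$ such that
\[
N^-(t)\le qN^+(t)+4r.
\]
\end{definition}

Both counts vanish at $t=\infty$, so $T_r$ always exists. Also $T_0\le T$. We compare the positive statistics at $T_r$ with the negative statistics at $T_{r+1}$. Each comparison gains a factor of $q$ and adds only $4$ to the tolerance, which gives the following bound.

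\begin{lemma}\label{lem:recursion}
Let $W$ be any random vector in $\R^p$ and let $\delta\ge0$. Suppose all but $u$ of the indices can be split into fixed disjoint pairs $\{j,k\}$, each with $\dtv(W,F_{jk}W)\le\delta$. Then
\[
\E|\hat S|\le\frac{u+p\delta}{1-q}+\frac4{(1-q)^2}.
\]
\end{lemma}

The lemma allows ties and zeros among the statistics, and it assumes no independence between pairs.

\subsection{Main result for equicorrelated Gaussian designs}

Uniform random coefficients can almost all be paired with nearly opposite partners. The three lemmas then yield the main result.

\begin{theorem}\label{thm:main}
Let $q\in(0,1)$ and $b>0$, and draw $\beta$ uniformly from $[-b,b]^p$. For all $n\ge1$ and $p\ge2$,
\begin{equation}\label{eq:main}
\E\Big[\sup_{w\in\cW}\power(w,\beta)\Big]\le\frac1{1-q}\left(\sqrt2+\frac b{2\sigma_0}\right)\left(\frac n{p^2}\right)^{1/6}+\frac4{(1-q)^2p}.
\end{equation}
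In particular, if $q,b,\sigma_0$ are fixed and $n=o(p^2)$, then $\sup_{w\in\cW}\power(w,\beta)\to0$ in probability.
\end{theorem}

Theorem 2.4 of \citet{sj2022} is the last assertion in the case $q\le0.1$ and $n=o(p^{2-\epsilon})$. As in their theorem, the supremum is taken after $\beta$ is drawn, so $w$ may depend on $\beta$ and $f$.\footnote{The supremum is measurable. The law of the data is continuous in $\beta$ in total variation, so $\sup_w\E|\hat S|/p$ is lower semicontinuous in $\beta$.}

\subsection{Relationship with the literature}\label{subsec:lit}

The mechanism behind the theorem is due to \citet{sj2022}. Lemma \ref{lem:sdp} is a form of their Lemmas 2.2 and B.1, and Lemma \ref{lem:tv} is their Proposition A.1 with an explicit constant. Pairing coefficients within short intervals is also their idea. We reprove both lemmas directly, without their dual certificate for the SDP or the two-sided Gaussian estimates of \citet{dmr2018}. Working with the sums and differences of features and knockoffs is standard; see \citet{bc2019}.

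The two proofs differ mainly after Lemma \ref{lem:tv}. In their Appendices A.3 and B, Spector and Janson derive a conditional version of that lemma and expand the law of the sorted signs by the chain rule, keeping track of the rank of each pair. They then divide the sign sequences according to how many conditional probabilities are far from $1/2$, and count the sequences that lead to discoveries using entropy estimates for binomial coefficients. This is where they need $q\le0.1$. Lemma \ref{lem:recursion} replaces all of these steps. In addition, one variance calculation replaces their two concentration lemmas for the number of unpaired coefficients.

The closest relative of Lemma \ref{lem:recursion} that we know is the leave-one-out argument of \citet{bcs2020}, from which we take the idea of comparing positive and negative statistics one index at a time. They use a threshold that ignores the sign of one null statistic, and they bound the FDR. We use a sequence of thresholds and iterate the comparison, which bounds the number of discoveries itself.

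\section{Extensions and limits of the main result}\label{sec:ext}

\subsection{Blocks, null features, and unbalanced signs}

If each negative statistic has to account for up to $\Lambda$ positive ones, the factor in the recursion becomes $\Lambda q$. The argument works as long as this factor is less than one.

\begin{theorem}\label{thm:general}
Let $\Sigma$ be block-diagonal with $\ell$ equicorrelated blocks, each of size at least $2$ and correlation at least $1/2$. Use SDP knockoffs and assume \eqref{eq:model}. Fix $\sigma_0$, $q$, and $\Lambda\ge1$ with $\Lambda q<1$.
\begin{itemize}
\item[(i)] Let the $\beta_j$ be i.i.d.\ from a fixed law $\nu$ on $[-b,b]$ such that $\nu(\{0\})<1$ and $\nu(A)\le\Lambda\nu(-A)$ for all Borel sets $A$. If $n=o((p/\ell)^2)$, then $\sup_{w\in\cW}\power(w,\beta)\to0$ in probability.
\item[(ii)] Let $\beta$ be fixed, and suppose that within each block every value $c$ occurs at most $\Lambda$ times as often as $-c$. Then $\E|\hat S|\le4\Lambda/(1-\Lambda q)^2$ for every $n$ and every $w\in\cW$.
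\end{itemize}
\end{theorem}

With $\nu$ uniform, part (i) contains the block version of the theorem in \citet[Appendix A.3]{sj2022}. In their Appendix A.5, they conjecture that if a fraction $p_{\mathrm{pos}}\ge1/2$ of the non-null coefficients is positive, then the lasso has power only when $p_{\mathrm{pos}}>1/(1+q)$. Take $\Lambda=p_{\mathrm{pos}}/(1-p_{\mathrm{pos}})$, so that $\Lambda q<1$ exactly when $p_{\mathrm{pos}}<1/(1+q)$. Apart from the case of equality, Theorem \ref{thm:general} confirms the conjecture for every $w\in\cW$. Part (ii) covers coefficients of constant magnitude, and part (i) covers bounded i.i.d.\ magnitudes with independent signs.

\subsection{The exponent in the sample size is sharp}

An oracle statistic may use the unordered set of coefficients, whose typical spacing is of order $1/p$. Once the estimation error $n^{-1/2}$ is smaller than this, the oracle can tell whether an estimate or its negative belongs to the set.

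\begin{proposition}\label{prop:sharp}
In the setting of Theorem \ref{thm:main}, let $Y=X\beta+\zeta$, and fix $q$, $b$, $\sigma_0$, and $\rho<1$. If $p\to\infty$ and $n/p^2\to\infty$, then $\sup_{w\in\cW}\power(w,\beta)\to1$ in probability.
\end{proposition}

\section{Discussion}\label{sec:disc}

The failure of SDP knockoffs on equicorrelated designs follows from the approximate symmetry of one pair of statistics at a time. Lemma \ref{lem:recursion} does not involve Gaussian features or regression, so it applies to any procedure that uses the knockoff threshold and has such a symmetry.

Some questions remain. We have not determined the oracle power when $n$ is proportional to $p^2$ or when $p_{\mathrm{pos}}=1/(1+q)$, and we do not claim that the exponent $1/6$ in \eqref{eq:main} is optimal. Our argument also uses the exact representation in Lemma \ref{lem:sdp}. It would be useful to know how quickly power returns as $S$ moves away from the SDP solution.

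\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\subsection{Proofs of the symmetry lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sdp}]
Put $\gamma=2(1-\rho)\in[0,1]$. The matrix $\gamma I_p$ is feasible, since $2\Sigma-\gamma I_p=2\rho\mathbf 1\mathbf 1^\top$, and its objective value is $p(1-\gamma)$. For any feasible $S$ and any $j\ne k$,
\[
0\le(e_j-e_k)^\top(2\Sigma-S)(e_j-e_k)=2\gamma-s_j-s_k.
\]
Averaging over pairs gives $\sum_js_j\le p\gamma$, so $\sum_j|1-s_j|\ge p(1-\gamma)$ and $\gamma I_p$ is optimal. At any optimum, all the displayed inequalities are equalities. Since $2\Sigma-S\succcurlyeq0$, this forces $(2\Sigma-S)(e_j-e_k)=0$, whose $j$th coordinate reads $s_j=\gamma$. Finally, the Gaussian variables $V\pm D_j$ have the covariance in \eqref{eq:cov} with $S=\gamma I_p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
Write $F=F_{jk}$ and
\[
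\xi=X\beta+\zeta=V\textstyle\sum_i\beta_i+\langle D,\beta\rangle+\zeta.
\]
We obtain $W$ from $n$ independent copies of $(V,D,\xi)$ by a randomized procedure: form $X_i=V+D_i$, $\tilde X_i=V-D_i$, and $Y=f(\xi,U)$, and apply $w$. If we input $(V,FD,\xi)$ instead, then $Y$ is unchanged, the indices $j$ and $k$ are transposed, and both features are swapped with their knockoffs. Since $w\in\cW$, the output then has the law of $FW$. A common procedure cannot increase total variation, so it suffices to compare the two inputs.

The pairs $(V,D)$ and $(V,FD)$ have the same law. Given that the pair equals $(v,x)$, the variable $\xi$ is Gaussian with variance $\sigma_0^2$ in both cases. As $F^{-1}=F$, the two means differ by $\langle x-Fx,\beta\rangle=(x_j+x_k)(\beta_j+\beta_k)$. Now $\KL(\cN(\mu,\sigma_0^2)\,\|\,\cN(\mu',\sigma_0^2))=(\mu-\mu')^2/(2\sigma_0^2)$ and $\E(D_j+D_k)^2=2(1-\rho)\le1$. Hence
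\[
\KL\big((V,D,\xi)\,\|\,(V,FD,\xi)\big)\le\frac{(\beta_j+\beta_k)^2}{2\sigma_0^2}.
\]
Taking $n$ independent copies multiplies the relative entropy by $n$, and Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:recursion}}

\begin{proof}
Let $F=F_{jk}$. The vectors $W$ and $FW$ have the same set of absolute values and differ in at most two coordinates. So they have the same candidate thresholds, and at each $t$ their values of $N^-(t)-qN^+(t)$ differ by at most $2+2q\le4$. It follows that $T_{r+1}(FW)\le T_r(W)$. Since $(FW)_k=-W_j$,
\[
W_j\ge T_r(W)\quad\Longrightarrow\quad(FW)_k\le-T_{r+1}(FW).
\]
The event on the right depends only on $FW$, so
\begin{equation}\label{eq:key}
\Prob(W_j\ge T_r)\le\Prob(W_k\le-T_{r+1})+\dtv(W,F_{jk}W).
\end{equation}
Let $a_r=\E N^+(T_r)$. Sum \eqref{eq:key} over all paired indices $j$, taking $k$ to be the partner of $j$, and bound $\Prob(W_j\ge T_r)$ by $1$ for the $u$ unpaired indices. By the definition of $T_{r+1}$,
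\[
a_r\le\E N^-(T_{r+1})+u+p\delta\le q\,a_{r+1}+4(r+1)+u+p\delta.
\]
We iterate this inequality. Since $a_r\le p$, the remainder $q^ra_r$ tends to zero, and since $T_0\le T$,
\[
\E|\hat S|\le a_0\le\sum_{r\ge0}q^r\big(4(r+1)+u+p\delta\big)=\frac4{(1-q)^2}+\frac{u+p\delta}{1-q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Almost surely no $\beta_j$ is zero. Cut $(0,b]$ into $m$ intervals $J_1,\dots,J_m$ of equal length. Among the coefficients whose absolute values lie in $J_i$, pair positive ones with negative ones until one sign runs out. Each pair satisfies $|\beta_j+\beta_k|\le b/m$, and the number of unpaired indices is
\[
u=\sum_{i=1}^m\Big|\sum_{j=1}^p\sign(\beta_j)\,\mathbb I(|\beta_j|\in J_i)\Big|.
\]
Each inner sum has mean $0$ and variance $p/m$, so $\E u\le m\sqrt{p/m}=\sqrt{mp}$.

The pairing depends only on $\beta$. For each fixed $\beta$, Lemmas \ref{lem:tv} and \ref{lem:recursion} therefore give
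\[
\sup_{w\in\cW}\power(w,\beta)\le\frac1{1-q}\left(\frac up+\frac{b\sqrt n}{2\sigma_0m}\right)+\frac4{(1-q)^2p}.
\]
Take expectations and choose $m=\lceil(np)^{1/3}\rceil\le2(np)^{1/3}$. Then $\E u/p\le\sqrt2\,(n/p^2)^{1/6}$ and $\sqrt n/m\le(n/p^2)^{1/6}$, which proves \eqref{eq:main}. Convergence in probability follows from Markov's inequality.
\end{proof}

\section{Proofs for Section \ref{sec:ext}}\label{app:ext}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
\underline{Step 1: Symmetry.} The objective and constraints of the SDP separate over blocks. Lemma \ref{lem:sdp} thus gives $X_j=V_{h(j)}+D_j$ and $\tilde X_j=V_{h(j)}-D_j$, where $h(j)$ is the block containing $j$ and all the variables $V_h$, $D_j$ are independent. With $\sum_iV_{h(i)}\beta_i$ in place of $V\sum_i\beta_i$, the proof of Lemma \ref{lem:tv} applies to any $j\ne k$ in the same block.

Let $F_{jj}$ negate coordinate $j$. The proof of \eqref{eq:key} applies unchanged with $k=j$. If $\beta_j=0$, then $\dtv(W,F_{jj}W)=0$, because negating $D_j$ swaps $X_j$ with $\tilde X_j$ while preserving both $X\beta$ and the law of $(V,D)$.

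\underline{Step 2: The recursion.} Fix $w\in\cW$ and $\beta\in[-b,b]^p$. Partition $(0,b]$ into sets of diameter at most $d$, and put $\delta=d\sqrt n/(2\sigma_0)$. Let $J$ range over these sets, their negatives, and $\{0\}$. For each block $h$ and each $J$, define a \emph{cell} and its \emph{mirror} by
\[
B=\{j:h(j)=h,\ \beta_j\in J\},\qquad B'=\{k:h(k)=h,\ \beta_k\in-J\}.
\]
Let $\mu=\min_{k\in B'}\Prob(W_k\le-T_{r+1})$, with $\mu=1$ if $B'$ is empty. By Step 1 and \eqref{eq:key}, every $j\in B$ has $\Prob(W_j\ge T_r)\le\mu+\delta$. Since $0\le\mu\le1$, we have $|B|\mu\le\Lambda|B'|\mu+(|B|-\Lambda|B'|)_+$. Therefore
\[
\sum_{j\in B}\Prob(W_j\ge T_r)\le\Lambda\sum_{k\in B'}\Prob(W_k\le-T_{r+1})+(|B|-\Lambda|B'|)_++|B|\delta.
\]
The cells partition $[p]$, and so do their mirrors. Summing, with $u=\sum_{h,J}(|B|-\Lambda|B'|)_+$, gives $a_r\le\Lambda q\,a_{r+1}+4\Lambda(r+1)+u+p\delta$. Iterating as before,
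\begin{equation}\label{eq:general}
\E|\hat S|\le\frac{u+p\delta}{1-\Lambda q}+\frac{4\Lambda}{(1-\Lambda q)^2}.
\end{equation}

\underline{Step 3: Choosing the partition.} For (ii), take $b>\max_j|\beta_j|$ and partition $(0,b]$ into single points. Only finitely many cells are nonempty, and $u=\delta=0$.

For (i), use $m$ intervals of equal length, so that $d=b/m$. Cells with $J=\{0\}$ contribute nothing to $u$, since $\Lambda\ge1$. For each of the other $2m\ell$ cells, $|B|-\Lambda|B'|$ is a sum of independent terms. Its mean is at most $0$, so the mean of its positive part is at most its standard deviation. Its variance is at most $\E|B|+\Lambda^2\E|B'|$, and these bounds sum to at most $(1+\Lambda^2)p$. By the Cauchy--Schwarz inequality,
\[
\E u\le\sqrt{2m\ell(1+\Lambda^2)p}.
\]
With $m=\lceil(np/\ell)^{1/3}\rceil$, both $\E u/p$ and $\delta$ are $O((n\ell^2/p^2)^{1/6})=o(1)$. The right side of \eqref{eq:general} does not depend on $w$, and after division by $p$ it tends to zero in probability. The fraction of nonzero coefficients tends to $1-\nu(\{0\})>0$ in probability, and (i) follows.
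\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $\mathbf V$ be the average of the $2p$ columns of $[\bX,\tilde\bX]$, and let $\mathbf D=(\bX-\tilde\bX)/2$. Regress $\by$ on $[\mathbf V,\mathbf D]$ by minimum-norm least squares, and let $\hat\beta$ be the coefficients of $\mathbf D$. Define
\[
g(x)=\min_k|x-\beta_k|,\qquad W_j=\sign\big(g(-\hat\beta_j)-g(\hat\beta_j)\big).
\]
Swapping $\bX_j$ with $\tilde\bX_j$ negates $\hat\beta_j$ alone, and permuting the features permutes $\hat\beta$. So for each fixed $\beta$ this defines a statistic $w_\beta\in\cW$.

For $n>p+2$, the regression has full column rank almost surely. The error $\eta=\hat\beta-\beta$ is then a function of $\mathbf V$, $\mathbf D$, and the noise, so it is independent of $\beta$. The inverse of a $d$-dimensional Wishart matrix with $n>d+1$ degrees of freedom and positive definite scale $\Gamma$ has mean $\Gamma^{-1}/(n-d-1)$ \citep[Section 7.7]{anderson2003}. With $d=p+1$, this gives
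\[
\E\eta_j^2=\frac{\sigma_0^2}{(1-\rho)(n-p-2)}.
\]
We have $g(\hat\beta_j)\le|\eta_j|$ and $g(-\hat\beta_j)\ge\min_k|\beta_j+\beta_k|-|\eta_j|$. Thus $W_j\ne1$ requires $|\beta_j+\beta_k|\le2|\eta_j|$ for some $k\in[p]$. Each sum $\beta_j+\beta_k$, including $k=j$, has density at most $1/(2b)$. Averaging over both $\beta$ and the data,
\[
\Prob(W_j\ne1)\le\frac{2p\,\E|\eta_j|}b=O\left(\frac p{\sqrt n}\right)\to0,
\]
uniformly in $j$. Hence $N^+(1)/p\to1$ in probability, and $T=1$ with probability tending to one. It follows that $\E\power(w_\beta,\beta)\to1$. Power is at most $1$, so it converges to $1$ in probability.
\end{proof}

\end{document}
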